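# Sharp Stationarity Bounds for AdamPM and Adam under Arbitrary Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamPM saves memory by sharing Adam's second moment within groups of coordinates. Its existing guarantee requires unbiased noise and bounded gradients, and leaves a residual that does not improve with the decay rates. We prove a stationarity bound for every noise sequence, with fixed decay rates and no gradient bound. Its residual is controlled by averages of the noise over the optimizer's memory, and a lower bound shows that it has the exact worst-case order. We also obtain the sharp dependence on the mixing time of Markovian data. For $N$ mini-batches visited in a worst-case order, we locate the boundary between convergence and non-convergence at $1-\beta_2\asymp(s/d)^{1/4}/(N\sqrt\kappa)$ for moderate momentum. Here $s$ is the group size, $d$ the dimension and $\kappa$ the strong-growth constant. All results include unmodified Adam.

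## 1 Introduction

Adam (Kingma & Ba, 2015) stores one second moment per parameter, whereas AdamPM (Ji et al., 2026) stores one per group. For smooth objectives, unbiased noise of variance at most $\sigma^2$, and gradients bounded by $C$, Theorem 3.1 of Ji et al. gives

$$\min_{t\le T}\mathbb E\|\nabla f(W_t)\|^2\le K\frac{1+\log T}{\sqrt T}+\Big(3+\frac{4C}{\epsilon}\Big)\sigma^2.\tag{1}$$

Sampling in epochs or from a correlated stream violates the unbiasedness assumption. Moreover, the residual in (1) ignores cancellation of the noise over time and is uninformative for small $\epsilon$. We therefore ask:

*Which property of a noise sequence determines how close AdamPM gets to stationarity?*

Our contributions are as follows.

- We remove the unbiasedness and bounded-gradient assumptions through a deterministic inequality that holds on every trajectory. Under the original assumptions it recovers (1), up to constants, without the logarithm. Its residual shrinks when the noise cancels over the optimizer's memory, and stays bounded as $\epsilon\to0$ if $\beta_1\le\beta_2$.
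- We prove a matching lower bound, even for noise with bounded partial sums.
- We determine the dependence on the mixing time under Markovian sampling, and the critical decay rate under epoch-based sampling.

## 2 Related Work

**Unbiased noise.** Défossez et al. (2022) and Li et al. (2023) obtain vanishing bounds for Adam with decay rates tuned to the target accuracy. Xie et al. (2024) treat blockwise second moments. For fixed decay rates, Dereich & Jentzen (2024) identify a limiting vector field that differs from the gradient. We keep the decay rates fixed and allow arbitrary dependence and bias.

**Dependent noise.** Markovian guarantees exist for AMSGrad (Xiong et al., 2020) and AdaGrad-norm (Alacaoglu & Lyu, 2022), whose preconditioners are monotone. Surendran et al. (2024) study biased RMSProp with two-sided preconditioner bounds. Measuring noise by windowed partial sums is an idea from the analysis of SGD (Lu et al., 2022; Koloskova et al., 2023). We show that it applies to Adam's non-monotone preconditioner, with the window set by the decay rates.

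**Non-convergence.** Reddi et al. (2018) show that Adam can move uphill when large gradients are down-weighted. Our lower bounds build on this mechanism. Our Markov example adds persistence to a rare-spike oracle of the kind also used by Kim (2026). Shi et al. (2021) conjectured a critical $\beta_2$ for shuffled RMSProp, and Zhang et al. (2026) establish such a transition for Adam. To our knowledge, its location has not previously been determined by matching bounds.

## 3 Methodology

Section 3.1 recalls the optimizer, Section 3.2 describes the identity behind the analysis, and Section 3.3 states the results.

### 3.1 The AdamPM Recursion

Partition the $d$ coordinates into groups $I$, and let $s$ be the smallest group size. Singleton groups give Adam. Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $\eta_t=\eta_0/\sqrt t$. From a deterministic $W_1$ and $M_0=V_0=0$,

$$M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad V_{t,I}=\beta_2V_{t-1,I}+(1-\beta_2)\frac{\|G_{t,I}\|^2}{|I|},$$

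$$W_{t+1}=W_t-a_tM_t,\qquad a_t=\frac{\eta_tH_t}{1-\beta_1^t},\qquad H_{t,I}=\frac1{\widehat V_{t,I}^{1/2}+\epsilon},\qquad \widehat V_t=\frac{V_t}{1-\beta_2^t}.$$

The multipliers $a_t$ and $H_t$ act groupwise.

### 3.2 Averaging Hidden in the Second Moment

The preconditioner can fall abruptly, but it recovers slowly. Let $\widetilde M_t$ be the exponential moving average of $M_t$ with decay $\beta_2^2$. Lemma A.1 shows that, after a short initial period, a change of variables turns the recursion exactly into

$$X_{t+1}=X_t-\lambda_t\widetilde M_t,\qquad\lambda_t\ge a_t/2.$$

Thus both decay rates average the noise, however the preconditioner correlates with it.

Accordingly, define the memory $n=\lceil1/(1-\max\{\beta_1,\beta_2\})\rceil$ and the windows $J_k=\{(k-1)n+1,\dots,kn\}$. With $\xi_t=G_t-\nabla f(W_t)$, set

$$g_k^2=\frac1n\sum_{t\in J_k}\|\nabla f(W_t)\|^2,\qquad S_k^2=\frac1n\sum_{t\in J_k}\|\xi_t\|^2,\qquad D_k^2=\sum_I\max_{t\in J_k}\Big\|\frac1n\sum_{j\in J_k,\,j\le t}\xi_{j,I}\Big\|^2.$$

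The quantity $D_k$ measures the noise that survives averaging. We always have $D_k\le S_k\le2nD_k$.

### 3.3 Convergence Analysis

Throughout, $f$ is $L$-smooth and bounded below. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,c'$ denote sufficiently small and sufficiently large absolute constants. Define

$$\Phi_\sigma(R)=\frac R{\sqrt s}+\sqrt{R\Big(\epsilon+\frac\sigma{\sqrt s}\Big)}.$$

**Theorem 3.1 (Stationarity bound).** *Suppose $\mathbb ES_k^2\le\sigma^2$ and $\mathbb ED_k^2\le\delta^2$ for all $k$. Let $R$ be either of the following:*

- *(i) $R=\delta^2/\epsilon+K_1/\sqrt T$, for arbitrary $\beta_1,\beta_2$;*
- *(ii) $R=\sqrt d\,\delta+K_2\log(1+T+1/\epsilon)/\sqrt T$, if $\beta_1\le\beta_2$.*

*For a finite $K_1$ independent of $T$, $d$ and the grouping, and a finite $K_2$ independent of $T$ and $\epsilon$,*

$$\min_{t\le T}\mathbb E\|\nabla f(W_t)\|\lesssim\Phi_\sigma(R).\tag{2}$$

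*If also $\|\nabla f(W_t)\|\le C$ almost surely, then*

$$\min_{t\le T}\mathbb E\|\nabla f(W_t)\|^2\lesssim\Big(\epsilon+\frac C{\sqrt s}\Big)R+\Big(\frac{C\sigma R}{\sqrt s}\Big)^{2/3}.\tag{3}$$

The choice $\delta=\sigma$ is always allowed. Since $(C\sigma R)^{2/3}\le\sigma^2+CR$, it already gives (1), up to constants, without unbiasedness or the logarithm.

**Theorem 3.2 (Matching lower bound).** *Let there be at least two groups, all of size $s$. Let $\delta\le\sigma\le2n\delta$ and $\sigma\ge400\epsilon\sqrt s$, and put $r=\min\{\delta^2/\epsilon,\sqrt d\,\delta\}$. For any $\beta_1,\beta_2,L,\eta_0$, there are a convex $f$ and a deterministic noise sequence with $S_k\le\sigma$, $D_k\le\delta$ and $\sup_t\|\sum_{j\le t}\xi_j\|\lesssim n\delta$ such that*

$$\|\nabla f(W_t)\|\gtrsim\Phi_\sigma(r)\quad\text{for all }t.$$

*If $C\ge\Phi_\sigma(\delta^2/\epsilon)$ and $d$ is sufficiently large, a randomized instance also attains, up to a constant, the right side of (3) with $R=\delta^2/\epsilon$ at every $t$.*

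In this range, the worst-case residual in (2) is therefore $\asymp\Phi_\sigma(r)$ whenever $\beta_1\le\beta_2$ or $d\ge\delta^2/\epsilon^2$.

**Corollary 3.3 (Vanishing stationarity bound).** *Suppose $\|\nabla f(W_t)\|\le C$, $\mathbb ES_k^2\le\kappa\,\mathbb Eg_k^2$ and $\mathbb ED_k^2\le\kappa'\,\mathbb Eg_k^2$. If*

$$\kappa'\Big(1+\frac{C(1+\sqrt\kappa)}{\epsilon\sqrt s}\Big)\le c,$$

*then $\min_{t\le T}\mathbb E\|\nabla f(W_t)\|^2=o(T^{-1/2})$.*

For martingale-difference noise, Doob's inequality gives $\delta^2=4\sigma^2/n$ and $\kappa'=4\kappa/n$. Every $\kappa$ is then admissible once either decay rate is close enough to one. The corresponding corollary of Ji et al. requires $\kappa<\epsilon/(16C+12\epsilon)$.

**Corollary 3.4 (Markovian data).** *Let $G_t=\nabla F(W_t,Z_t)$, with each $F(\cdot,z)$ being $L$-smooth. Let $Z_t$ be a stationary Markov chain with law $\pi$ and $\sup_z\|P^j(z,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor j/\tau\rfloor}$ for an integer $\tau\ge1$. Suppose $\xi(w,z)=\nabla F(w,z)-\nabla f(w)$ has $\pi$-mean zero and $\|\xi(w,z)\|\le\Xi(z)$, where $\pi(\Xi^2)\le\sigma^2$. Then (2) and (3) hold with $\delta\lesssim\sigma\sqrt{\tau/n}$.*

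*Conversely, if $\beta_1\le\beta_2$, $\tau\le n$ and $\epsilon\sqrt s\le\sigma$, some such problem has $\inf_t\mathbb E\|\nabla f(W_t)\|\gtrsim\sigma\sqrt{\tau/n}$.*

The order $\sqrt{\tau/n}$ is thus exact for fixed $\sigma,\epsilon,s$ in this range.

Finally, let $f=\frac1N\sum_{i=1}^Nf_i$ with $L$-smooth components, each used once in every epoch of $N$ steps. Put

$$\mu=(d/s)^{1/4}N(1-\beta_2),\qquad\bar\mu=\min\{\mu,1\}.$$

**Theorem 3.5 (Critical decay rate).**

*(a) Suppose $\beta_1\le\beta_2$ and $\frac1N\sum_i\|\nabla f_i\|^2\le\sigma^2+\kappa\|\nabla f\|^2$, with $\kappa\ge1$. If $\mu\sqrt\kappa\le c$, then for every ordering within the epochs,*

$$\min_{t\le T}\|\nabla f(W_t)\|\lesssim\mu\sigma+K_3\big(e_T+\sqrt{\epsilon e_T}\big),\qquad e_T=\frac{1+\log T}{\sqrt T},$$

*where $K_3$ is independent of $T$, $\epsilon$ and the ordering.*

*(b) Let there be at least two groups, all of size $s$, and let $c'/(1-\beta_1)\le N\le c/(1-\beta_2)$. For every $\sigma\ge c'\epsilon\sqrt d$, there is a finite sum satisfying*

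$$\frac1N\sum_i\|\nabla f_i\|^2\le\min\{\sigma^2,\ c'\bar\mu^{-2}\|\nabla f\|^2\}$$

*everywhere, on which the cyclic order gives $\|\nabla f(W_t)\|\gtrsim\bar\mu\sigma$ for all $t$.*

The growth condition in (a) is that of Zhang et al. (2026). Part (b) shows that the residual $\mu\sigma$ is sharp. It also shows that, for large $\kappa$ and $N(1-\beta_1)$, the boundary for exact convergence under strong growth ($\sigma=0$ in (a)) is

$$1-\beta_2\asymp\frac{(s/d)^{1/4}}{N\sqrt\kappa}.$$

Pooling therefore enlarges the safe range of $1-\beta_2$ by a factor of order $s^{1/4}$.

## 4 Conclusion

The accuracy of AdamPM is governed by the size of the noise and its averages over one memory window. This gives a sharp guarantee without a sampling model, and the same identity determines the critical decay rate for worst-case data orders.

**Limitations.** This study is theoretical, and its absolute constants are not optimized. The constant $K_1$ can be very large for small $\epsilon$, where case (ii) is preferable. We do not determine the exact residual for $\beta_1>\beta_2$ in low dimension. Uniformly random orders may allow a better threshold than worst-case orders.

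## A Lemmas and Proofs

Auxiliary iterates are standard in momentum analyses (e.g., Chen et al., 2019). Ours add a layer of averaging instead of removing one. The logarithmic estimate in Lemma A.2 follows Défossez et al. (2022).

### A.1 Setup and assumptions

Let $f_*=\inf f$ and $\Delta=f(W_1)-f_*$. Set $G_t=0$ and $W_t=W_1$ for $t\le0$, and $g_k=S_k=D_k=0$ for $k\le0$. Let $\overline W_k$ be the mean iterate on $J_k$.

For use with Markovian data, we prove Theorem 3.1 with $S_k,D_k$ computed from any sequence $\zeta_t$ satisfying

$$\|\xi_t-\zeta_t\|\le2L\|W_t-\overline W_{k-2}\|\qquad(t\in J_k,\ k\ge1).\tag{4}$$

The stated theorem is the case $\zeta=\xi$.

In case (i), let $k_0=\lceil n(L\eta_0/(c_0\epsilon))^2\rceil$ for a small absolute constant $c_0$. In case (ii), let $k_0=1$. Put $t_0=k_0n$ and $\bar k=\lfloor T/n\rfloor$, and assume $\bar k\ge2k_0$ for now.

Define $u_k=n\eta_{(k-1)n+1}$ for $k>k_0$, and $u_k=u_{k_0+1}$ otherwise. These weights are nonincreasing, and $u_k/2\le n\eta_t\le u_k$ on $J_k$ for $k>k_0$. In case (i), $Lu_1\le c_0\epsilon$.

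Unmarked sums over $k$ range over $1\le k\le\bar k$, and $\sum'$ ranges over $k_0<k\le\bar k$. Write

$$U=\sum u_k,\qquad\langle y\rangle=\frac1U{\sum}'u_ky_k,\qquad\bar S^2=\frac1U\sum u_kS_k^2,\qquad\bar D^2=\frac1U\sum u_kD_k^2.$$

For $y\ge0$, put $y_k^*=\sum_{l\le k}(2/3)^{k-l}y_l$. If $y_l=0$ for $l\le0$ and $w_k\ge0$ is nonincreasing, Jensen's inequality gives

$$\sum w_k(y_k^*)^p\le3^p\sum w_ky_k^p\qquad(p=1,2).\tag{5}$$

Finally, let $\Delta_0=\Delta+L\max_{t\le t_0+1}\|W_t-W_1\|^2$. Smoothness and $\|\nabla f\|^2\le2L(f-f_*)$ imply

$$f(W_t)-f_*\le2\Delta_0,\qquad\|\nabla f(W_t)\|\le2\sqrt{L\Delta_0}\qquad(t\le t_0+1).\tag{6}$$

### A.2 Moment and preconditioner bounds

Let $\gamma=\beta_2^2$ and $\widetilde M_{t_0}=0$. For $t>t_0$, define

$$\widetilde M_t=\gamma\widetilde M_{t-1}+(1-\gamma)M_t,\qquad X_t=W_t+\frac{\gamma a_t\widetilde M_{t-1}}{1-\gamma},\qquad\lambda_t=\frac{a_t-\gamma a_{t+1}}{1-\gamma}.$$

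**Lemma A.1.** *For $t>t_0$, we have $\beta_2a_{t+1}\le a_t$, $\lambda_t\ge a_t/2$ and $X_{t+1}=X_t-\lambda_t\widetilde M_t$. For $k>k_0$,*

$$\sum_{t\in J_k}\lambda_t\le na_{(k-1)n+1}+\sum_{t\in J_k}a_t\le4u_k/\epsilon.$$

*Proof.* For $t\ge n$, we have $\beta_2^t(1+\beta_2)\le2/e<1$. Hence

$$\widehat V_{t+1}\ge\beta_2\frac{1-\beta_2^t}{1-\beta_2^{t+1}}\widehat V_t\ge\beta_2^2\widehat V_t.$$

Since $\eta_t/(1-\beta_1^t)$ decreases, $\beta_2a_{t+1}\le a_t$, and so $\lambda_t\ge a_t/(1+\beta_2)$. Substituting $M_t=(\widetilde M_t-\gamma\widetilde M_{t-1})/(1-\gamma)$ into the update gives the identity for $X_t$. The last claim follows by telescoping, using $1/(1-\gamma)\le n$ and $a_t\le2\eta_t/\epsilon$. ∎

For $k>k_0$, define $x_k=X_{(k-1)n+1}$ and

$$Q_k=\sum_{t\in J_k}\widetilde M_t^\top\lambda_t\widetilde M_t,\qquad P_k^2=\sum_I\Big(\sum_{t\in J_k}\lambda_{t,I}\|\widetilde M_{t,I}\|\Big)^2,$$

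$$\omega_k=P_k+\Big(\frac1n\sum_{t\in J_k}\|W_t-x_k\|^2\Big)^{1/2}.$$

For all integers $k\le k_0$, set $x_k=W_{t_0+1}$ and $\omega_k=2\sqrt{\Delta_0/L}$. For every $k$, $\omega_k$ then bounds both $\|x_{k+1}-x_k\|$ and the root mean square of $\|W_t-x_k\|$ on $J_k$. Also put

$$\nu_k^2=d+\frac1n\sum_{t\in J_k}\|H_tM_t\|^2,\qquad\ell=\log\Big(1+\max_{t\le T}\frac{\|G_t\|^2}{\epsilon^2}\Big).$$

**Lemma A.2.** *For $k>k_0$,*

$$P_k^2\le4u_kQ_k/\epsilon,\qquad{\sum}'\omega_k^2\lesssim\frac{u_1}\epsilon{\sum}'Q_k.\tag{7}$$

*If $\beta_1\le\beta_2$, then for $t\ge1$, $k>k_0$ and nonincreasing $w_k\ge0$,*

$$\|W_{t+1}-W_t\|\le\eta_t\sqrt{nd},\qquad\omega_k\lesssim u_k\nu_k,\qquad\sum w_k\nu_k^2\lesssim d\Big(\sum w_k+w_1\ell\Big).\tag{8}$$

*Proof.* The bound on $P_k$ follows from Cauchy–Schwarz and Lemma A.1. On $J_k$, we have $\|X_t-x_k\|\le P_k$ and $\|W_t-X_t\|\le n\|a_{t-1}\widetilde M_{t-1}\|$. Thus

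$$\omega_k\le2P_k+\Big(n\sum_{t\in J_k}\|a_{t-1}\widetilde M_{t-1}\|^2\Big)^{1/2}.\tag{9}$$

Since $na_t^2\le(4u_1/\epsilon)\lambda_t$ for $t>t_0$, this proves (7).

Now let $\beta_1\le\beta_2$. The bias-corrected first-moment weights are at most $\beta_2^{t-j}$. Jensen's inequality gives $\|M_{t,I}/(1-\beta_1^t)\|^2\le n|I|V_{t,I}$, which proves the step bound. We also have

$$\beta_1^{t-j}\sqrt{V_{j,I}}\le\beta_1^{(t-j)/2}\sqrt{V_{t,I}},\qquad(1-\beta_1)\sum_{i\ge0}\beta_1^{i/2}\le2.\tag{10}$$

By Jensen's inequality, the $\gamma$-average of $\|G_{\cdot,I}\|$ at time $j$ is at most $\sqrt{2|I|V_{j,I}}$. The two averaging operations commute, so (10) gives $\|\widetilde M_{t,I}\|\le2\sqrt{2|I|V_{t,I}}$. Hence $\|a_t\widetilde M_t\|\le6\eta_t\sqrt d$.

Sum by parts in the definition of $P_k$, using $\|\widetilde M_{t,I}\|-\gamma\|\widetilde M_{t-1,I}\|\le(1-\gamma)\|M_{t,I}\|$. Minkowski's inequality then gives

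$$P_k\le6u_k\sqrt d+\sum_{t\in J_k}\|a_tM_t\|\lesssim u_k\nu_k.$$

Together with (9), this bounds $\omega_k$.

For the last claim, fix $I$ and write $B_j=V_{j,I}+\epsilon^2$. Then

$$\frac{\|G_{j,I}\|^2}{|I|B_j}\le\frac{B_j-\beta_2B_{j-1}}{(1-\beta_2)B_j}\le1+\frac{\beta_2}{1-\beta_2}\log\frac{B_j}{B_{j-1}}.$$

Inequality (10) also holds with $B$ in place of $V$. Young's convolution inequality and telescoping give $\sum_{j\le t}\|H_jM_j\|^2\le4d(t+n\ell)$ for all $t\le T$. Summation by parts against $w_k$ finishes the proof. ∎

### A.3 Momentum error

For a sequence $z$, put $|z|_k^2=\sum_I\max_{t\in J_k}\|z_{t,I}\|^2$, and let $D_k(z)$ denote $D_k$ computed from $z$. Both are seminorms, and $D_k(z)\le\frac1n\sum_{t\in J_k}\|z_t\|$. Define $(\mathcal E_bz)_t=(1-b)\sum_{j\le t}b^{t-j}z_j$ and $\mathcal F=\mathcal E_\gamma\mathcal E_{\beta_1}$.

**Lemma A.3.** *If $z_t$ is bounded for $t\le0$, then $|\mathcal Fz|_k\lesssim\sum_{l\le k}(2/3)^{k-l}D_l(z)$.*

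*Proof.* Let $b\ge b'$ be the two rates $\gamma,\beta_1$. Then $1-b\le4/n$. Also $b^{t-j}\le e^{1-(k-l)}$ for $t\in J_k$, $j\in J_l$ and $j\le t$.

The weights $b^{t-j}$ increase with $j$. Summation by parts within each window, followed by Minkowski's inequality over groups, yields

$$|\mathcal E_bz|_k\le8e\sum_{l\le k}e^{l-k}D_l(z).$$

The weights of $\mathcal E_{b'}$ on $J_l$ sum to at most $e^{1-(k-l)}$, so $|\mathcal E_{b'}y|_k\le e\sum_{l\le k}e^{l-k}|y|_l$. Compose these bounds and use $(i+1)e^{-i}\lesssim(2/3)^i$. ∎

Put $p_k=\nabla f(x_k)$ and $Y_k=D_k^*+L\omega_k^*$.

**Lemma A.4.** *For $k>k_0$, we have $|\widetilde M-p_k|_k\lesssim Y_k$ and*

$$f(x_{k+1})\le f(x_k)-Q_k+c'P_kY_k.\tag{11}$$

*Proof.* By (4), the root mean square of $\xi-\zeta$ on $J_l$ is at most $4L(\omega_l+\omega_{l-1}+\omega_{l-2})$. Smoothness therefore gives, for $1\le l\le k$,

$$D_l(G-p_k)\le D_l+c'L\sum_{i=l-2}^k\omega_i.$$

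This also holds for $l\le0$, where $G=0$ and $\|p_l\|\le L\omega_l$ by (6). Since $\mathcal F$ preserves constants, Lemma A.3 gives $|\mathcal FG-p_k|_k\lesssim Y_k$ for all $k\ge k_0$.

Now $\widetilde M_t=(\mathcal FG)_t-\gamma^{t-t_0}(\mathcal FG)_{t_0}$. The last term contributes at most a constant times $(2/3)^{k-k_0}Y_{k_0}\le Y_k$. This proves the first claim.

Finally, smoothness and Cauchy–Schwarz over groups give

$$f(x_{k+1})\le f(x_k)-Q_k+P_k|\widetilde M-p_k|_k+\tfrac L2P_k^2.$$

As $LP_k\le Y_k$, this proves (11). ∎

### A.4 Proof of Theorem 3.1

In cases (i) and (ii), respectively, define

$$\mathcal R=\frac{\Delta_0}U+\frac{\bar D^2}\epsilon,\qquad\mathcal R=\frac{\Delta_0+Ld(\sum u_k^2+u_1^2\ell)}U+\bar D\sqrt{d\Big(1+\frac{u_1\ell}U\Big)}.$$

**Lemma A.5 (Pathwise bound).** *Every trajectory satisfies $\langle g\rangle\lesssim\Phi_{\bar S}(\mathcal R)$. If its true gradients are bounded by $C$, then*

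$$\langle g^2\rangle\lesssim(\epsilon+C/\sqrt s)\mathcal R+(C\bar S\mathcal R/\sqrt s)^{2/3}.\tag{12}$$

*Proof.* Summing (11), and separately applying (5), gives

$${\sum}'Q_k\lesssim\Delta_0+{\sum}'P_kY_k,\qquad{\sum}'(\omega_k^*)^2\lesssim{\sum}'\omega_k^2+\Delta_0/L.$$

In case (i), let $\mathcal Y=\epsilon^{-1}\sum'u_kY_k^2$. By (7), Young's inequality and $Lu_1\le c_0\epsilon$,

$${\sum}'Q_k\lesssim\Delta_0+\mathcal Y,\qquad\mathcal Y\lesssim U\bar D^2/\epsilon+c_0^2{\sum}'Q_k+c_0\Delta_0.$$

For small $c_0$, the term containing $Q_k$ is absorbed.

In case (ii), (8) and Cauchy–Schwarz give

$${\sum}'u_k\nu_kY_k\lesssim\Big(\sum u_k\nu_k^2\Big)^{1/2}\sqrt U\,\bar D+L\sum u_k^2\nu_k^2+\Delta_0\lesssim U\mathcal R.$$

Since $P_k\lesssim u_k\nu_k$ and $\nu_k\ge\sqrt d$ in this case, we conclude that

$$\langle Q/u\rangle\lesssim\mathcal R,\qquad\begin{cases}\langle Y^2\rangle\lesssim\epsilon\mathcal R&\text{in case (i)},\\ \langle Y\rangle\lesssim\mathcal R/\sqrt d&\text{in case (ii)}.\end{cases}\tag{13}$$

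Let $m_k$ and $v_k$ be the means over $J_k$ of $\|\widetilde M_t\|$ and $(\sum_I|I|\widehat V_{t,I})^{1/2}$. For $k>k_0$, we claim

$$g_k\lesssim m_k+Y_k,\qquad m_k^2\le\frac{4Q_k}{u_k}\Big(\epsilon+\frac{v_k}{\sqrt s}\Big),\qquad v_k\lesssim g_k^*+S_k^*+Y_k.\tag{14}$$

The first bound follows from $g_k\le\|p_k\|+L\omega_k$ and Lemma A.4. The second follows from $\lambda_t\ge a_t/2$ and Cauchy–Schwarz. For the third, expand the second moment to obtain

$$v_k^2\le2e\sum_{l=1}^ke^{l-k}\,\frac1n\sum_{t\in J_l}\|G_t\|^2.$$

Take square roots, and use $e^{-1/2}<2/3$ and the bound on $\xi-\zeta$ from Lemma A.4.

For $l\le k_0$, (6) gives $g_l\le L\omega_l$. Hence (5) and (14) imply $\langle v\rangle\lesssim z+\bar S$, where $z=\langle m\rangle+\langle Y\rangle$. Cauchy–Schwarz now yields

$$z^2\lesssim\langle Y\rangle^2+\mathcal R\big(\epsilon+(z+\bar S)/\sqrt s\big).$$

By (13), $\langle Y\rangle\lesssim\Phi_{\bar S}(\mathcal R)$. Solving this quadratic inequality proves the first claim.

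For (12), if $Y_k>C$, then $g_k^2\le\min\{Y_k^2,CY_k\}$. Otherwise $v_k\lesssim C+S_k^*$. Using $\min\{x,C^2\}\le(Cx)^{2/3}$, we obtain in either event

$$g_k^2\lesssim\min\{Y_k^2,CY_k\}+\Big(\epsilon+\frac C{\sqrt s}\Big)\frac{Q_k}{u_k}+\Big(\frac{CS_k^*Q_k}{\sqrt s\,u_k}\Big)^{2/3}.$$

Average, and apply (13), Hölder's inequality and (5). ∎

*Proof of Theorem 3.1.* Since $\bar k\ge2k_0$,

$$U\ge\eta_0\sqrt T/2,\qquad{\sum}'u_k\ge U/3,\qquad\sum u_k^2\lesssim n\eta_0^2(1+\log T).$$

Also $\mathbb E\bar S^2\le\sigma^2$ and $\mathbb E\bar D^2\le\delta^2$. Taking expectations in Lemma A.5 and applying Hölder's inequality proves (2) and (3) with $\mathbb E\mathcal R$ in place of $R$.

To bound $\mathbb E\mathcal R$, put $\rho_t=\max_{j\le t}\|W_j-W_1\|$. By (4),

$$\|G_t\|\le\sqrt{2L\Delta}+5L\rho_t+\|\zeta_t\|.\tag{15}$$

In case (i), use $\rho_{t+1}\le\rho_t+(\eta_t/\epsilon)\max_{j\le t}\|G_j\|$ and $\mathbb E\max_{j\le t_0}\|\zeta_j\|^2\le t_0\sigma^2$. Induction over $t_0$ steps bounds $\mathbb E\Delta_0$ independently of $T$, $d$ and the grouping.

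In case (ii), (8) gives $\rho_{t+1}\le2\eta_0\sqrt{ndt}$, so $\Delta_0$ is bounded independently of $\epsilon$. By (15) and Jensen's inequality, $\mathbb E\ell\le K\log(1+T+1/\epsilon)$, with $K$ independent of $T$ and $\epsilon$. Moreover,

$$\mathbb E\big[\bar D\sqrt{1+u_1\ell/U}\big]\le\delta(1+u_1\mathbb E\ell/U).$$

Thus $\mathbb E\mathcal R\le R$ in both cases. The horizons $T<2t_0$ are covered by evaluating at $W_1$ and enlarging $K_1,K_2$. ∎

### A.5 Proof of Theorem 3.2

**A common reduction.** Repeating a scalar sequence in all coordinates of a group reproduces scalar Adam and multiplies norms by $\sqrt s$. In all lower bounds we may therefore take $s=1$, after replacing $(d,\sigma,\delta,C)$ by $(d/s,\sigma/\sqrt s,\delta/\sqrt s,C/\sqrt s)$.

Consider a bounded two-sided sequence $G_t$ with mean $g$, either periodic or stationary ergodic. In the constructions, $M_t,V_t$ and $h_t=1/(\sqrt{V_t}+\epsilon)$ denote steady-state values computed from the infinite past. Let $q$ be the mean of $h_tM_t$.

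The actual update direction differs from $h_tM_t$ by a geometrically decaying term. Summation by parts gives

$$W_{t+1}=W_1-q\sum_{j=1}^t\eta_j+O(1)\tag{16}$$

in the periodic case. In the ergodic case, the error is almost surely $o(\sqrt t)$.

If $g^\top q<0$, then $g^\top W_t$ is bounded below. Take $f(W)=\phi(g^\top W)$, where $\phi$ is smooth, convex and constant far to the left, with $0\le\phi'\le1$ and $\phi'=1$ on the visited range. A slow enough transition makes $f$ $L$-smooth. With noise $G_t-g$, we then have $\nabla f(W_t)=g$ forever. In the ergodic case, a deterministic $\phi$ achieves this with probability at least $1/2$.

**An ascending coordinate.** Given $b>0$, choose an odd $j\in[4(1+\epsilon/b),6(1+\epsilon/b)]$. Put $A=3jb$ and $\bar h=1/(b+\epsilon)$, so that $12\le A\bar h\le18$. Let $m$ be the least multiple of $j$ with $m\ge200(n+j)$.

Alternate two phases of length $m$. In the first, $G_t=-b$. In the second, repeat the length-$j$ pattern $(A,-A,\dots,-A,A)$. The overall mean is $b$.

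Write $G=y+z$, where $y$ equals $-b$ and $3b$ in the respective phases. The partial sums of $z$ from the start of a period lie in $[-A,A]$. Since $b^2\le V_t\le A^2$, we have $h_t\le\bar h$, and $h$ is monotone in each phase. Summing over one period,

$$\Big|\sum h_t(\mathcal E_{\beta_1}z)_t\Big|\le2A\bar h=6jb\bar h,\qquad\sum|(\mathcal E_{\beta_1}y)_t-y_t|\le8bn.$$

The first bound is summation by parts. The second holds because $y$ has two jumps of size $4b$.

After $8n$ steps of a phase, $V_t$ is within $e^{-8}A^2$ of that phase's value of $G_t^2$. Thereafter $h_t\ge3\bar h/4$ in the first phase and $h_t\le\bar h/11$ in the second. Hence

$$\sum h_tM_t\le b\bar h\Big[-\tfrac34(m-8n)+24n+\tfrac3{11}m+8n+6j\Big]\le-\tfrac14mb\bar h.$$

The mean direction is therefore at most $-b/(8(b+\epsilon))$. The noise has size at most $19(b+\epsilon)$, and its $D_k$ is at most $2b+2A/n\le38b+36\epsilon/n$.

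Put $\delta_0=\delta/200$. Use $d'=\max\{1,\min\{d-1,\lfloor\delta_0^2/\epsilon^2\rfloor\}\}$ such coordinates, with $b=\delta_0/\sqrt{d'}$. We have $\sqrt{d'}\epsilon\le\max\{\delta_0,\epsilon\}$ and $\epsilon\le n\delta_0$. Their joint noise therefore has $S_k\le\sigma/2$ and $D_k\le\delta/2$. Also $j,m\lesssim n$, so all its partial sums are $\lesssim n\delta$.

Since $b\le\max\{\sqrt2\epsilon,\delta_0/\sqrt{d-1}\}$, these coordinates contribute at most

$$-\frac{\delta_0^2}{8(b+\epsilon)}\le-cr$$

to $g^\top q$.

**A slowly descending coordinate.** Given $b'>0$, let $j'$ be the largest odd integer not exceeding $\max\{1,\sigma/(8b')\}$. Repeat the length-$j'$ alternating pattern with amplitude $A'=j'b'\ge\max\{b',\sigma/24\}$. Its mean is $b'$.

The noise vanishes if $j'=1$. Otherwise its values and interval sums are at most $2A'\le\sigma/4\le n\delta/2$ in magnitude. Here $V_t=A'^2$, so the contribution to $g^\top q$ is at most $\min\{b',24b'^2/\sigma\}$.

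Take $b'$ to be a small absolute multiple of $\max\{r,\sqrt{r\sigma}\}$, and set all unused coordinates to zero. Then $g^\top q<0$ and $c\Phi_\sigma(r)\le\|g\|\le\Phi_\sigma(r)$. This proves the first claim.

**The squared bound.** Let $r=\delta^2/\epsilon$, and choose $p\in(0,1]$ with $\Phi_{\sigma/\sqrt p}(r/p)=C$. For $d\ge\delta^2/(p\epsilon^2)$, build the preceding instance with parameters $(\sigma/\sqrt p,\delta/\sqrt p)$. Use its noise sequence with probability $p$, and zero noise otherwise.

The assumptions of (3) hold, and $\mathbb E\|\nabla f(W_t)\|^2\gtrsim pC^2$. The equation defining $p$ gives $pC^2\ge\max\{\epsilon r,Cr,(C\sigma r)^{2/3}\}$. ∎

### A.6 Proof of Corollary 3.3

Use case (i), and let $\Gamma=U^{-1}\sum u_k\mathbb Eg_k^2\le C^2$. Then $\mathbb E\bar S^2\le\kappa\Gamma$ and $\mathbb E\mathcal R\le\mathbb E\Delta_0/U+\kappa'\Gamma/\epsilon$.

By Hölder's and Young's inequalities, the last term of (12) contributes at most $\Gamma/2+c'C\sqrt{\kappa/s}\,\mathbb E\mathcal R$ in expectation. The first $k_0$ windows contribute at most $k_0u_1C^2/U$. For some $K$ independent of $T$, it follows that

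$$\Gamma\lesssim\frac KU+\kappa'\Big(1+\frac{C(1+\sqrt\kappa)}{\epsilon\sqrt s}\Big)\Gamma.$$

Absorbing the last term gives $\sum_t\eta_t\mathbb E\|\nabla f(W_t)\|^2<\infty$. The part of this sum over $[T/2,T]$ tends to zero, which proves the claim. ∎

### A.7 Proof of Corollary 3.4

**Upper bound.** Take $\zeta_t=\xi(\overline W_{k-2},Z_t)$ on $J_k$. Then (4) holds and $\mathbb ES_k^2\le\sigma^2$. We use the martingale decomposition of McLeish (1975).

Relabel the window as $1,\dots,n$, and let $\mathbb E_j$ condition on the samples up to time $j$. Cauchy–Schwarz with respect to $|P^j(z,\cdot)-\pi|$, followed by stationarity, gives

$$\mathbb E\|\mathbb E_{t-j}\zeta_t\|^2\le4\sigma^22^{-\lfloor j/\tau\rfloor}\qquad(0\le j\le t).$$

Write $\zeta_t=\mathbb E_0\zeta_t+\sum_{j=0}^{t-1}d_{t,j}$, with $d_{t,j}=\mathbb E_{t-j}\zeta_t-\mathbb E_{t-j-1}\zeta_t$. For fixed $j$, these are martingale differences in $t$. For fixed $t$, they are orthogonal in $j$. Apply Doob's inequality in each group, then Cauchy–Schwarz over blocks of $\tau$ lags:

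$$n(\mathbb ED_k^2)^{1/2}\le\sum_t\|\mathbb E_0\zeta_t\|_{L^2}+2\sum_j\Big(\sum_{t>j}\mathbb E\|d_{t,j}\|^2\Big)^{1/2}\lesssim\sigma\min\{n,\tau\}+\sigma\sqrt{n\tau}\sum_{i\ge0}2^{-i/2}.$$

Thus $\delta\lesssim\sigma\sqrt{\tau/n}$.

**Lower bound.** Apply the reduction of Section A.5 to one group of size $s$. At each step, resample $Z_t$ from Bernoulli$(p)$ with probability $1/\tau$, and otherwise retain it. Put $p=c\tau/n$, $A=\sigma/\sqrt p$, $b=Ap/2$ and $G_t=AZ_t-b$. The mean is $b$, the variance is at most $\sigma^2$, and the mixing condition holds.

Jensen's inequality gives $\mathbb Eh_0\ge1/(3\sigma)$. Since $\beta_1^{j/2}h_0\le h_{-j}$,

$$q\le-\frac b{3\sigma}+2Ap\,\mathbb E[h_0\mid Z_0=1].$$

Let $a\ge1$ count the steps since the latest resampling, including that step. It is geometric with mean $\tau$ and independent of $Z_0$, and $\mathbb Ea^{-1/2}\le3/\sqrt\tau$. On $\{Z_0=1\}$, we have $V_0\ge A^2(1-e^{-a/n})/4$. Hence $\mathbb E[h_0\mid Z_0=1]\lesssim\sqrt{n/\tau}/A$.

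It follows that $q\le\sqrt p(-1/6+c'\sqrt c)<0$ for small $c$. Therefore $\mathbb E\|\nabla f(W_t)\|\ge b/2\gtrsim\sigma\sqrt{\tau/n}$. ∎

### A.8 Proof of Theorem 3.5

Write $\theta=N(1-\beta_2)$, which is small in both parts.

**Part (a).** As in Shi et al. (2021) and Zhang et al. (2026), we compare the second moment with its epoch average and treat small groups separately. Take $k_0=1$. Constants in $O(\cdot)$ may depend on the problem, but not on $k$, $\epsilon$ or the ordering. By (8), $\omega_k=O(k^{-1/2})$.

Fix $k\ge2$, and put

$$w=W_{(k-1)n+1},\qquad p=\nabla f(w),\qquad A_I^2=\frac1N\sum_i\|\nabla f_i(w)_I\|^2,\qquad A^2=\sum_IA_I^2.$$

Extend the epochs arbitrarily to $t\le0$. Let $G'_t$ be the gradient at $w$ of the component used at time $t$, and let $V'$ be its steady-state second moment.

Complete epochs of $G'-p$ sum to zero, so its interval sums on $I$ have norm at most $2NA_I$. Lemma A.3, applied to this group, gives $\|(\mathcal FG'-p)_{t,I}\|\lesssim\theta A_I$. Since $\beta_2^N\ge1/2$ and $1-\beta_2^N\asymp\theta$, summing epoch by epoch gives $|I|V'_{t,I}\asymp A_I^2$.

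The step bound in (8) gives $\|G_j-G'_j\|=O((kn-j+n)/\sqrt k)$ for all $j\le kn$, including $j\le0$. Bias correction and the initialization of $\widetilde M$ have exponentially small effects. Thus, on $J_k$,

$$\widetilde M_t=(\mathcal FG')_t+O(k^{-1/2}),\qquad\widehat V_{t,I}^{1/2}=(V'_{t,I})^{1/2}+O(k^{-1/2}).$$

Suppose $A_I\ge Bk^{-1/2}$, where $B$ is a sufficiently large problem constant. Then $\|(\widetilde M_t-p)_I\|\lesssim\theta A_I$, and Lemma A.1 gives $\sum_{J_k}\lambda_{t,I}\asymp u_k/(\epsilon+A_I/\sqrt{|I|})$. Consequently, for absolute $c_1,c_2>0$,

$$\sum_{t\in J_k}\lambda_{t,I}\,p_I^\top\widetilde M_{t,I}\ge u_k\frac{c_1\|p_I\|^2-c_2\theta^2A_I^2}{\epsilon+A_I/\sqrt{|I|}}.$$

For the remaining groups, both sides are $O(1/k)$, because $\|p_I\|\le A_I$. Moreover,

$$\sum_I\frac{A_I^2}{\epsilon+A_I/\sqrt{|I|}}\le\min\Big\{\frac{A^2}\epsilon,\sqrt d\,A\Big\}\le\frac{2\sqrt{d/s}\,A^2}{\epsilon+A/\sqrt s}.$$

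Since $p_k-p$ and $P_k$ are $O(k^{-1/2})$, smoothness yields

$$f(x_k)-f(x_{k+1})\ge u_k\frac{c_1\|p\|^2-2c_2\mu^2A^2}{\epsilon+A/\sqrt s}-O(1/k).$$

Let $z=\min_{t\le T}\|\nabla f(W_t)\|$. If $z\le c'\mu\sigma$, we are done. Otherwise $A^2\le\sigma^2+\kappa\|p\|^2$ and $\mu\sqrt\kappa\le c$ make the numerator at least $c_1\|p\|^2/2$, and give $A\lesssim\|p\|/\mu$. Summing over $k$ gives $z^2/(\epsilon+z/\mu)=O(e_T)$, so $z=O(e_T+\sqrt{\epsilon e_T})$. Enlarging $K_3$ covers $T<2n$.

**Part (b): one coordinate.** We use the reduction and notation of Section A.5. Let $A\ge\epsilon$, $0<b\le A/10$ and $m=\lfloor N/3\rfloor$. One epoch consists of $m$ values $-A$, then $m$ values $A$, then $N-2m$ values $bN/(N-2m)\le3b$. Its mean is $b$.

Since $N$ is large, the mean of $G_t^2$, and hence of $V_t$, lies in $[0.6A^2,0.71A^2]$. The total variation of $V$ over an epoch is at most $\theta A^2$, so $V_t\in[A^2/2,3A^2/4]$. On this interval, $h\asymp1/A$ and $-dh/dV\asymp A^{-3}$.

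During the first $2m$ steps, $V$ increases by at least $(1-\beta_2)A^2/4$ per step. Thus $h_t-h_{t+m}\asymp\theta/A$ for $1\le t\le m$. The first two phases contribute a negative amount of order $\theta$ to the mean of $h_tG_t$, and the third contributes a positive amount of order $b/A$.

Next, $G_t-M_t=\frac{\beta_1}{1-\beta_1}(M_t-M_{t-1})$. By summation by parts, replacing $G_t$ with $M_t$ changes this mean by $\lesssim\theta/(N(1-\beta_1))$. Since $N(1-\beta_1)$ is large, there are absolute $c_1,c_2>0$ such that

$$-c_2\theta\le q\le c_2b/A-c_1\theta.\tag{17}$$

**Combining coordinates.** Let $B=c\sigma$, $d'=\min\{d-1,\lfloor\theta^{-4}\rfloor\}$ and $\nu=d'^{1/4}\theta\asymp\bar\mu$. Use:

- $d'$ coordinates with $A=B/\sqrt{d'}$ and $b=c_3\theta A$;
- one coordinate with $A=B$ and $b=c_4\nu B$.

Set the other coordinates to zero. Choose $c_3$ small, and then $c_4$ small. By (17),

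$$g^\top q\le-\big(c_1c_3/2-c_2c_4^2\big)\nu^2B<0,\qquad\|g\|\asymp\nu B,\qquad\sum_jq_j^2A_j^2\lesssim\nu^2B^2.$$

Shift each coordinate's pattern by an independent uniform cyclic offset. This leaves $g$ and $q$ unchanged. With $\xi_i=G_i-g$, the expectation of $\frac1N\sum_i(\xi_i^\top q)^2$ is at most $\sum_jq_j^2A_j^2$. Fix offsets satisfying this bound, and put

$$\alpha_i=\frac{\xi_i^\top q}{g^\top q},\qquad\xi'_i=\xi_i-\alpha_ig.$$

Both sequences have mean zero, and $\xi'_i\perp q$. The root mean squares of $|\alpha_i|\|g\|$ and $\|\xi'_i\|$ are $\lesssim B$.

**Defining the components.** Let $\Pi$ be the orthogonal projection onto $q^\perp$. By (16), $\Pi W_t$ is bounded and $g^\top W_t$ is bounded below. Choose, in this order:

1. a bounded smooth 1-Lipschitz map $\Psi$ that is the identity on an open ball containing all $\Pi W_t$;
2. a smooth $\chi:\mathbb R\to[0,1]$ that vanishes far to the left, equals one near the visited range, and satisfies $|\chi'|\,\|g\|\sup\|\Psi\|\le1$;
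3. $\phi$ as in Section A.5, with $\phi'=1$ on the support of $\chi$.

Define

$$f_i(W)=(1+\alpha_i)\phi(g^\top W)+\chi(g^\top W)\,\xi_i'^\top\Psi(\Pi W).$$

Taking the three transition scales successively large makes every $f_i$ $L$-smooth. Their average is $f=\phi(g^\top W)$, and $\nabla f_i=g+\xi_i$ along the trajectory. Everywhere,

$$\Big(\frac1N\sum_i\|\nabla f_i(W)\|^2\Big)^{1/2}\lesssim B\,\phi'(g^\top W),\qquad\|\nabla f(W)\|\asymp\nu B\,\phi'(g^\top W).$$

Both growth bounds follow, and $\|\nabla f(W_t)\|=\|g\|\gtrsim\bar\mu\sigma$ for all $t$. ∎
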